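# THE RATIO OF THE LIPSCHITZ TO THE CENTER-LIPSCHITZ CONSTANT FOR POLYNOMIAL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several convergence criteria for Newton's method improve on Kantorovich's when the center-Lipschitz constant $L_0$ of the derivative is smaller than its Lipschitz constant $L$. We ask how large $L/L_0$ can be for a polynomial operator of degree at most $d\ge2$ on a ball of a real Banach space. In Hilbert spaces the supremum is $(d-2)^2+1$, except for $d=3$, where it lies in $(2,17/8]$. Over all real Banach spaces it is $4$ for $d=3$, and in general it exceeds $(d-2)^2$ by a term of exact order $\log^2d$. As applications, we bound sharply the gain that three known criteria offer on polynomial equations, and we obtain a criterion for such equations that does not involve $L$.

2020 *Mathematics Subject Classification*: 65J15, 41A17, 46G25, 47H60.

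*Key words and phrases*: Newton's method, center-Lipschitz condition, polynomial operator, Markov inequality, curved majorant.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces, and write $\overline U(x_0,R)$ for the closed ball in $\mathcal X$ with center $x_0$ and radius $R>0$. We consider the equation $F(x)=0$, where $F:\mathcal X\to\mathcal Y$ is a continuous polynomial of degree at most $d\ge2$, and Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n=0,1,\dots).$$
Assume that $\Gamma=F'(x_0)^{-1}$ exists, and put $\eta=\|\Gamma F(x_0)\|$. Unless stated otherwise, $L_0$ and $L$ are the least constants such that
$$\|\Gamma(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|,\tag{1.1}$$
$$\|\Gamma(F'(x)-F'(y))\|\le L\|x-y\|\tag{1.2}$$
for all $x,y\in\overline U(x_0,R)$.

Kantorovich's criterion [8] is $h_\star=L\eta\le1/2$. Argyros [1] and Argyros and Hilout [2], [3] weakened it to $h_i=L_i\eta\le1/2$, where
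$$L_1=\frac{L_0+L}2,\quad L_2=\frac{L+4L_0+\sqrt{L^2+8L_0L}}8,\quad L_3=\frac{4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}}8 .$$
The gain depends only on $L/L_0$, which is unbounded over general smooth operators. However, the comparisons in [3, Examples 4.1–4.4 and 4.6] all concern cubic operators. This suggests a question: *how large can $L/L_0$ be when the degree is fixed?*

Let $\Lambda_d$ be the least number such that $L\le\Lambda_dL_0$ for all $\mathcal X,\mathcal Y,F,x_0,R$ as above. Let $\Lambda_d^H$ be the corresponding number when $\mathcal X$ is restricted to Hilbert spaces.

Finding these numbers is a Markov-type problem for polynomials bounded by $\|x\|$. For polynomials of degree $n$ bounded by $1$ on the unit ball, the best bound on the derivative is $n^2$ whatever the norm. This is due to Kellogg [9] for Euclidean balls and to Sarantopoulos [11] in general; see also [6], [7]. It gives $\Lambda_d\le(d-1)^2$. For the majorant $|x|$ in one variable, Rahman [10] found the best constant $(n-1)^2+1$. These are the closest results we know, and they leave a gap of about $2d$.

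We prove that
$$\Lambda_d^H=(d-2)^2+1\quad(d\ne3),\qquad 2<\Lambda_3^H\le17/8,\qquad\Lambda_3=4,$$
and that there are absolute constants $c,C>0$ with
$$c\log^2d\le\Lambda_d-(d-2)^2\le C\log^2d\qquad(d\ge2).\tag{1.3}$$
Thus Rahman's constant extends to Hilbert spaces in every degree but one. In Banach spaces it fails by an unbounded amount, already in $\ell_1^3$. The main difficulty is the lower bound in (1.3), because the polynomial to be constructed must be a derivative.

Section 2 contains the upper bounds and the Hilbert space results. Section 3 proves the lower bound in (1.3). Section 4 gives applications to Newton's method and examples.

## 2. Upper bounds and Hilbert spaces

Throughout, $N=d-2$, and $T_n$ is the Chebyshev polynomial of degree $n$. Call a real-valued polynomial $p$ on $\mathcal X$ *admissible* if $|p(x)|\le\|x\|$ for $\|x\|\le1$.

**Lemma 2.1.** (a) *If $|p'(x)h|\le M$ for all admissible $p$ of degree at most $N+1$ and all unit vectors $x,h\in\mathcal X$, then $L\le ML_0$.*

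(b) *Let $f$ be a real-valued polynomial of degree at most $d$ with $\|f'(x)\|\le\|x\|$ for $\|x\|\le1$. Let $e,b\in\mathcal X$ with $\|e\|=1$. Then $F(x)=x+f(x)e-b$, with $x_0=0$ and $R=1$, has $L_0\le1$ and $L=\sup_{\|x\|\le1}\|f''(x)\|$.*

*Proof.* By convexity of the ball, $L=\sup\|\Gamma F''(x)\|$. Part (b) follows, since there $F'(0)=I$.

For (a), assume $L_0>0$. If $k\in\mathcal X$ and $\xi\in\mathcal X^*$ have norm one, then
$$p(x)=(RL_0)^{-1}\,\xi\big(\Gamma(F'(x_0+Rx)-F'(x_0))k\big)$$
is admissible. So is $p(rx)/r$ for $0<r\le1$. Hence $\|p'(x)\|\le M$ on the whole unit ball. Since $p'(x)h=\xi(\Gamma F''(x_0+Rx)(h,k))/L_0$, we get $L\le ML_0$. ∎

We shall use M. Riesz's formula [14, Ch. X]. If $q$ is a trigonometric polynomial of degree at most $m$, then
$$q'(\phi)=\sum_{j=1}^{2m}(-1)^{j-1}\mu_j\,q(\phi+\phi_j),\qquad \phi_j=\frac{(2j-1)\pi}{2m},\quad\mu_j=\frac1{4m\sin^2(\phi_j/2)},\tag{2.1}$$
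and $\sum\mu_j=m$.

**Lemma 2.2.** *Let $N\ge2$ and $A,B\ge0$. Let $g$ be a real trigonometric polynomial of degree at most $N+1$ with $|g(\phi)|\le A|\cos\phi|+B|\sin\phi|$. Then, with an absolute constant $C$,*
$$|g'(0)|\le\Big(N+\frac{C\log N}N\Big)A+CB\log N .$$

*Proof.* In (2.1) we have $\mu_j|\sin\phi_j|=|\cot(\phi_j/2)|/(2m)$. The nodes are $\pi/m$ apart. Those other than $\pi/2$ and $3\pi/2$ stay at least $\pi/(2m)$ away from every multiple of $\pi/2$. Comparison with the harmonic series gives, for $m\ge2$,
$$\sum\mu_j|\sin\phi_j|=O(\log m),\qquad\sum_{\cos\phi_j\ne0}\mu_j|\tan\phi_j|=O(\log m).\tag{2.2}$$

Passing to the odd part, we may assume that $g$ is odd. Put $b=g(\pi/2)$, so $|b|\le B$. Then $g(\phi)=b\sin\phi+q(\phi)\cos\phi$ with $\deg q\le N$, and
$$g'(0)=b+q'(0),\qquad|q(\phi)|\le A+2B|\tan\phi|.$$
At the poles of the tangent, (2.1) with $m=N+1$ and (2.2) give
$$|q(\pm\pi/2)|=|g'(\pm\pi/2)|\le O(\log N)A+(N+1)B.$$
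Now apply (2.1) to $q'(0)$ with $m=N$. The nodes $\pi/2$ and $3\pi/2$, if they occur, have weight $1/(2N)$ each. The other nodes contribute at most $NA+O(\log N)B$. ∎

**Theorem 2.3.** *For $d\ge2$ we have $\Lambda_d\le(d-1)^2$ and $\Lambda_d\le(d-2)^2+C\log^2d$, with $C$ absolute. Moreover, $\Lambda_3=4$.*

*Proof.* Let $p$ be admissible of degree at most $N+1$, and let $x,h$ be unit vectors. Following the inscribed-ellipse idea of [11], put
$$G(\phi,\alpha)=p(x\cos\phi\cos\alpha+h\sin\phi\sin\alpha).$$
This is a trigonometric polynomial of degree at most $N+1$ in each variable, and
$$G_{\phi\alpha}(0,0)=p'(x)h,\qquad|G|\le|\cos\phi\cos\alpha|+|\sin\phi\sin\alpha|\le1.$$
Two applications of (2.1) recover the known bound $(N+1)^2$.

For $N\ge2$, put $A=N+CN^{-1}\log N$ and $B=C\log N$. Lemma 2.2 in the variable $\phi$ gives
$$|G_\phi(0,\alpha)|\le A|\cos\alpha|+B|\sin\alpha|.$$
A second application gives $|p'(x)h|\le A^2+B^2=N^2+O(\log^2N)$. Both upper bounds follow from Lemma 2.1(a).

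Finally, $f(s,t,w)=4stw$ on $\ell_1^3$ satisfies $\|f'(x)\|\le\|x\|^2$ and $f_{tw}(1,0,0)=4$. So $\Lambda_3\ge4$ by Lemma 2.1(b). ∎

**Theorem 2.4.** *We have $\Lambda_d^H=(d-2)^2+1$ for $d=2$ and for $d\ge4$. Moreover, $2<\Lambda_3^H\le17/8$.*

*Proof.* On the real line, $f'(t)=tT_N(t)$ gives $f''(1)=N^2+1$. Hence $\Lambda_d^H\ge N^2+1$. For $d=2$ equality follows from Theorem 2.3.

*The case $d\ge4$.* Let $p$ be admissible of degree at most $N+1$, let $\|x\|=1$, and put $\xi=|p(x)|$. Write $p(rx)=rq(r)$, so that $\deg q\le N$ and $|q|\le1$ on $[-1,1]$.

Differentiate at $r=1$ the interpolation formula for $q$ at the points $\cos(j\pi/N)$, $0\le j\le N$. The coefficients alternate in sign, and that of $q(1)$ is $(2N^2+1)/6$ [13, Ch. 6]. Taking $q=T_N$ shows that their moduli sum to $N^2$. Therefore
$$|p'(x)x|=|q(1)+q'(1)|\le A\xi+B,\qquad A=\frac{2N^2+7}6,\quad B=\frac{4N^2-1}6 .$$

A real trigonometric polynomial $g$ of degree at most $n$ with $|g|\le1$ satisfies the Bernstein–Szegő inequality $g'^2+n^2g^2\le n^2$ [4]. Apply it to $p(x\cos\phi+e\sin\phi)$, where $e\perp x$ is a unit vector. We obtain
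$$\|p'(x)\|^2\le(A\xi+B)^2+(N+1)^2(1-\xi^2).$$
The right side increases on $[0,1]$, because $A\ge2$ and
$$A(A\xi+B)\ge A(N^2+1)\xi\ge(N+1)^2\xi.$$
Its value at $\xi=1$ is $(N^2+1)^2$. Lemma 2.1(a) now applies.

*The upper bound for $d=3$.* Write $p(x)=\langle a,x\rangle+Q(x,x)$ with $Q$ symmetric. For each unit vector $e$, admissibility at $\pm e$ gives $|\langle a,e\rangle|+|Q(e,e)|\le1$. Unit vectors $x,h$ can be written as $x=ce+se'$ and $h=ce-se'$, where $e,e'$ are unit vectors, $c,s\ge0$ and $c^2+s^2=1$. Hence
$$|p'(x)h|\le\max\{c,2c^2\}+\max\{s,2s^2\}.$$
At most one of $c,s$ is below $1/2$, and $s-2s^2\le1/8$. So the right side is at most $17/8$.

*The lower bound for $d=3$.* Identify $\mathbb R^2$ with $\mathbb C$. For small $\lambda,\varepsilon>0$ put
$$g(z)=\bar z^2+\varepsilon(a\bar z^2+b\bar z+2z\bar z+z+z^2),\qquad a=-3-\frac{\lambda^2}{40},\quad b=-1+\frac{\lambda^2}{128}-i\lambda.$$
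Since $g_z$ is real, $g$ is the gradient of a real cubic $f$, and $\|f''\|=|g_z|+|g_{\bar z}|$.

For $z=e^{i\phi}=c+is$ we have $z^2g(z)=1+\varepsilon\Pi(z)$, where $\Pi(z)=a+bz+2z^2+z^3+z^4$ and
$$\operatorname{Re}\Pi=-4s^2(1+c+2c^2)+\lambda s+\lambda^2\Big(\frac c{128}-\frac1{40}\Big).$$
This is negative if $|s|\ge\lambda$. If $|s|\le\lambda$, then $c=\pm1+O(\lambda^2)$. For either sign, maximizing over $s$ gives
$$\operatorname{Re}\Pi\le\Big(\frac3{128}-\frac1{40}\Big)\lambda^2+O(\lambda^4)<0.$$
So, once a small $\lambda$ is fixed, $|g|\le1$ on the unit circle for small $\varepsilon$. Since $g(rz)/r$ is affine in $r\in[-1,1]$, it follows that $|g(z)|\le|z|$ on the unit disc. At $\phi=\lambda/11$,
$$\|f''\|\ge2+\varepsilon\big(1+4c+\operatorname{Re}(2a+bz+2z^2)\big)=2+\varepsilon\Big(\Big(\frac1{22}+\frac1{128}-\frac1{20}\Big)\lambda^2+O(\lambda^4)\Big)>2 .$$
Lemma 2.1(b) completes the proof. ∎

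## 3. The lower bound in Banach spaces

We first describe the idea. On $\ell_1^2$ the norm of $(s,y)$ is $\max\{|u|,|v|\}$, where $u=s+y$ and $v=s-y$. The polynomial $\frac12(uT_N(u)-vT_N(v))$ is bounded by the *mean* of $|u|$ and $|v|$, so some room is left.

We use this room to modulate the amplitude of $T_N$ without raising the degree, as in the Bernstein–Szegő polynomials [12, §2.6]. The modulation is a product of two factors, each with a derivative of logarithmic size. A third variable then allows us to control the whole gradient.

In this section $N$ is large, $K=\lfloor N^{1/20}\rfloor$, and all $O$-constants are absolute. Define
$$\psi(\phi)=\frac1{100}\sum_{j=1}^K\frac{1-e^{-4ij\phi}}{j^2},\qquad\ell=\frac1{25}\sum_{j=1}^K\frac1j .$$
Then $\psi(-\phi)=\overline{\psi(\phi)}$, $\psi(0)=0$ and $\psi'(0)=i\ell$.

With $\sigma=|\sin2\phi|$ we have $|1-e^{-4ij\phi}|\le2\min\{1,j\sigma\}\le2\sqrt{j\sigma}$. Also $\sum_j\min\{j^{-2},\sigma^2\}\le2\sigma$ and $\sum_jj^{-3/2}<3$. Consequently,
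$$0\le\operatorname{Re}\psi(\phi)\le0.06\,|\sin2\phi|,\qquad|\psi(\phi)|\le0.06\,|\sin2\phi|^{1/2}.\tag{3.1}$$

For $u=\cos\theta$ and $v=\cos\theta'$, with $\theta,\theta'\in[0,\pi]$, put $\Delta=\big||u|-|v|\big|$ and
$$Z(\theta,v)=\psi\Big(\frac{\theta+\theta'}2\Big)\psi\Big(\frac{\theta-\theta'}2\Big)=\sum_{a,b}c_{ab}\,e^{-ia\theta}T_b(v).$$
The expansion follows by multiplying out and using evenness in $\theta'$. Its indices are even and satisfy $0\le b\le a\le4K$. Its coefficients are real, with $\sum|c_{ab}|\le1$.

The polynomial
$$S_n=\frac14\Big(\frac{T_{n+2}}{n+2}-\frac{T_{n-2}}{n-2}\Big)\qquad(n\ge3)$$
satisfies $S_n'(u)=uT_n(u)$. Define
$$\Theta(u,v)=\sum_{a,b}c_{ab}\,S_{N-a}(u)T_b(v).$$
Since $b\le a$, its total degree is at most $N+2=d$. Its partial derivatives in the first and second variables are
$$\Theta_1(u,v)=u\operatorname{Re}\big(e^{iN\theta}Z(\theta,v)\big),\qquad\Theta_2(u,v)=\operatorname{Re}\big(e^{iN\theta}E(\theta,v)\big),\tag{3.2}$$
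where
$$E(\theta,v)=\frac14\sum_{a,b}c_{ab}\,e^{-ia\theta}\Big(\frac{e^{2i\theta}}{N-a+2}-\frac{e^{-2i\theta}}{N-a-2}\Big)T_b'(v).$$

**Lemma 3.1.** (a) *$Z(\theta,\cos\theta)=0$ and $Z_v(0,1)=-\ell^2/2$.*

(b) *The numbers $Z=Z(\theta,v)$ and $Z'=Z(\theta',u)$ satisfy*
$$|Z|^2=|Z'|^2\le10^{-4}\Delta,\qquad|u|\operatorname{Re}Z+|v|\operatorname{Re}Z'\le\Delta/50.$$

(c) *$E$ is odd in $v$, both $E$ and $E_v$ are $O(K^4/N)$, and*
$$E(\theta,u)=-\frac{\ell}{2N}\,u\,\psi(\theta)+O(K^5|u|/N^2).$$

*Proof.* (a) The first identity holds because $\psi(0)=0$. Differentiating $Z$ in $\theta'$ at $\theta'=\theta$ gives
$$\sin\theta\;Z_v(\theta,\cos\theta)=\tfrac12i\ell\,\psi(\theta).\tag{3.3}$$
Divide by $\sin\theta$ and let $\theta\to0$.

(b) Put $\phi=(\theta+\theta')/2$ and $\alpha=(\theta-\theta')/2$. Then $Z=\psi(\phi)\psi(\alpha)$, $Z'=\psi(\phi)\overline{\psi(\alpha)}$, and
$$|\sin2\phi\sin2\alpha|=|u^2-v^2|\le2\Delta.$$
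By (3.1), $|Z|\le0.0036$ and $|Z|^2\le10^{-4}\Delta$. Also
$$0\le\operatorname{Re}(Z+Z')=2\operatorname{Re}\psi(\phi)\operatorname{Re}\psi(\alpha)\le0.0144\,\Delta.$$
Now use $|u|\operatorname{Re}Z+|v|\operatorname{Re}Z'\le|v|\operatorname{Re}(Z+Z')+\Delta|Z|$.

(c) Since $b$ is even, $T_b'$ is odd. On $[-1,1]$ we have $|T_b''|\le b^4$, hence $|T_b'(v)|\le b^4|v|$. This proves the first two assertions. Since $1/(N-a\pm2)=1/N+O(K/N^2)$,
$$E(\theta,v)=\frac{iu\sin\theta}N\,Z_v(\theta,v)+O(K^5|v|/N^2).$$
Set $v=u$ and apply (3.3). ∎

Put
$$P(u)=u\Big(\Big(1-\frac1N\Big)T_N(u)+\frac1NT_{N-1}(u)\Big),$$
and let $V$ be an antiderivative of $P(u)+\Theta_2(u,u)$. Define a polynomial of degree at most $d$ by
$$\Phi(s,y)=\Theta(u,v)+\Theta(v,u)+V(u)+V(v),\qquad u=s+y,\quad v=s-y.$$
Its partial derivatives are
$$\Phi_s=W_+(u,v)+W_+(v,u),\qquad\Phi_y=W_-(u,v)-W_-(v,u),\tag{3.4}$$
where
$$W_\pm(u,v)=P(u)+\Theta_1(u,v)+\Theta_2(u,u)\pm\Theta_2(u,v).$$
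By (3.2), $W_\pm(u,v)=\operatorname{Re}(e^{iN\theta}\Omega_\pm)$ with
$$\Omega_\pm=u\Big(1-\frac{1-e^{-i\theta}}N+Z(\theta,v)\Big)+E(\theta,u)\pm E(\theta,v).\tag{3.5}$$

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Put $\delta=C_0K^5/N^2$. If $m=|s|+|y|\le1$, then*
$$|\Phi_s|,\ |\Phi_y|\le2m-\frac\Delta2-\frac{m(1-s)}N+\delta m.\tag{3.6}$$
*If $|y|\le|s|$, the term $\delta m$ can be omitted from the bound for $\Phi_y$.*

*Proof.* Note that $m=\max\{|u|,|v|\}$ and $|u|+|v|=2m-\Delta$. The point $v$ is at distance $\Delta$ from $u$ if $uv\ge0$, and from $-u$ otherwise. By Lemma 3.1(c),
$$E(\theta,u)\pm E(\theta,v)=2\chi E(\theta,u)+O(K^4\Delta/N),$$
where $\chi\in\{0,1\}$. For the minus sign, $\chi=0$ when $uv\ge0$, that is, when $|y|\le|s|$. Thus
$$\Omega_\pm=u(1+\omega)+O(K^4\Delta/N)+\chi\,O(K^5m/N^2),$$
where
$$\omega=Z-\frac{1-e^{-i\theta}}N-\chi\frac\ell N\psi(\theta).$$
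We use $|1+\omega|\le1+\operatorname{Re}\omega+\frac12|\omega|^2$, together with $\operatorname{Re}\psi\ge0$ and $|1-e^{-i\theta}|^2=2(1-u)$. For $N\ge6$ this gives
$$|1+\omega|\le1+\operatorname{Re}Z+\frac32|Z|^2-\frac{1-u}{2N}+\chi\,O(\ell^2/N^2).$$

Multiply by $|u|$, and add the same estimate with $u$ and $v$ interchanged; the value of $\chi$ does not change. Observe that
$$|u|(1-u)+|v|(1-v)\ge2m(1-s)-2\Delta .$$
By (3.4) and Lemma 3.1(b), each of $|\Phi_s|$ and $|\Phi_y|$ is at most
$$2m-\Delta\Big(1-\frac1{50}-\frac3{10^4}-\frac1N-O(K^4/N)\Big)-\frac{m(1-s)}N+\chi\,O(K^5m/N^2),$$
with its own $\chi$. The bracket exceeds $1/2$ for large $N$. ∎

Finally, for $x=(s,t,w)\in\ell_1^3$ define
$$f(x)=\tfrac14\big(\Phi(s,t+w)-\Phi(s,t-w)\big).$$

**Lemma 3.3.** *For large $N$ we have $\|f'(x)\|\le\|x\|$ whenever $\|x\|\le1$.*

*Proof.* We must bound each of $|f_s|,|f_t|,|f_w|$ by $\|x\|$. Put $Y=|t|+|w|$, so that $|t\pm w|\le Y$ and $\|x\|=|s|+Y$.

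If $1-s\ge N\delta$, then (3.6) gives $|\Phi_s|,|\Phi_y|\le2m$, and we are done. So assume $1-s<N\delta$. Since $N\delta\to0$, we have $|y|\le Y\le s$ for $y=t\pm w$. The last assertion of Lemma 3.2 now bounds $f_t$ and $f_w$.

Moreover, $\Delta=2|y|$, so (3.6) gives $|\Phi_s|\le2s+Y+\delta$. This bounds $f_s$ when $Y\ge\delta$.

It remains to treat $f_s$ when $1-s<N\delta$ and $Y<\delta$. Put
$$u_{1,2}=s\pm(t+w),\qquad u_{3,4}=s\pm(t-w),$$
and write $u_j=\cos\theta_j$ with $\theta_j\in[0,\pi/2]$. In this region, (3.5) and Lemma 3.1 give $\Omega_+=1+O(K^5/N)$. Hence
$$4f_s=T_N(u_1)+T_N(u_2)-T_N(u_3)-T_N(u_4)+O(K^5/N).$$

Suppose that $|f_s|>\|x\|$, so that $|f_s|>1-N\delta$. Then the four signed Chebyshev terms are all within $O(K^5/N)$ of the same number $\pm1$. Therefore
$$N\theta_j=\pi n_j+O(K^{5/2}N^{-1/2}),$$
where the $n_j$ are nonnegative integers with $n_1\equiv n_2\not\equiv n_3\equiv n_4\pmod2$.

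Let $j\in\{1,2\}$ and $k\in\{3,4\}$. Since $n_j\ne n_k$, we have $N|\theta_j-\theta_k|\ge1$. On the other hand, $|u_j-u_k|\le2\delta$ implies $|\theta_j^2-\theta_k^2|=O(\delta)$. It follows that $N\theta_j=O(K^5)$ for all four indices. Thus
$$2N^2(1-u_j)=\pi^2n_j^2+O(K^{15/2}N^{-1/2})+O(K^{20}N^{-2})=\pi^2n_j^2+o(1).$$
Since $u_1+u_2=u_3+u_4$, for large $N$ we get
$$n_1^2+n_2^2=n_3^2+n_4^2.$$
One side is $0$ modulo $4$ and the other is $2$ modulo $4$. This is a contradiction. ∎

**Theorem 3.4.** *There is an absolute $c>0$ such that $\Lambda_d\ge(d-2)^2+c\log^2d$ for all $d\ge2$. For large $d$ this bound is achieved by an operator on $\ell_1^3$.*

*Proof.* By (3.4),
$$f_{tw}(1,0,0)=\tfrac12\Phi_{yy}(1,0)=(\partial_1-\partial_2)W_-(1,1)=P'(1)+(\Theta_{11}-\Theta_{12}+2\Theta_{22})(1,1).$$
Here $P'(1)=N^2-1+1/N$.

By (3.2) and Lemma 3.1(a), $\Theta_1(u,u)=0$ for all $u$. So at $(1,1)$ we have $\Theta_{11}=-\Theta_{12}=\ell^2/2$. By Lemma 3.1(c), $\Theta_{22}(1,1)=O(K^4/N)$. Hence
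$$\|f''(1,0,0)\|\ge N^2+\ell^2-1+o(1),\qquad\ell\ge\frac{\log N}{500}.$$
Lemmas 3.3 and 2.1(b) prove the assertion for large $d$. For the finitely many remaining $d$, use $\Lambda_d\ge N^2+1$ and decrease $c$. ∎

Theorems 2.3 and 3.4 together give (1.3).

## 4. Special cases and applications

We first find how much the criteria $h_1,h_2,h_3$ can gain over Kantorovich's.

**Corollary 4.1.** *Consider all polynomial operators of degree at most $d$ between real Banach spaces with $L_0,\eta>0$, taking the least constants in (1.1) and (1.2). With $\Lambda=\Lambda_d$,*
$$\sup\frac{h_\star}{h_1}=\frac{2\Lambda}{1+\Lambda},\qquad\sup\frac{h_\star}{h_2}=\frac{8\Lambda}{4+\Lambda+\sqrt{\Lambda^2+8\Lambda}},\qquad\sup\frac{h_\star}{h_3}=\frac{8\Lambda}{4+\sqrt\Lambda+\sqrt{\Lambda+8}}.$$
*For cubic operators these values are $8/5$, $8(2-\sqrt3)\approx2.14$ and $8(3-\sqrt3)/3\approx3.38$. The last supremum is $4d+O(1)$ as $d\to\infty$.*

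*Proof.* Each quotient $L/L_i$ is a continuous increasing function of $L/L_0$. Apply Theorem 2.3 and (1.3). ∎

The same inequalities remove the need to compute $L$. We use the following result of [2]; see also [3, (2.38)]. Suppose that (1.1) and (1.2) hold on $\overline U(x_0,1/L_0)$ with some constants $0<L_0\le L$, and that $h_3\le1/2$. Then Newton's iterates are well defined, stay in this ball, and converge to a zero of $F$.

**Corollary 4.2.** *Let $F$ be a polynomial of degree at most $d$ that satisfies (1.1) on $\overline U(x_0,1/L_0)$ with some constant $L_0>0$. Let $\Lambda\ge\Lambda_d$, or $\Lambda\ge\Lambda_d^H$ if $\mathcal X$ is a Hilbert space. If*
$$L_0\eta\le\frac4{4+\sqrt\Lambda+\sqrt{\Lambda+8}},\tag{4.1}$$
*then Newton's method converges to a zero of $F$. For cubic operators it suffices that $L_0\eta\le1-1/\sqrt3\approx0.4226$.*

*Proof.* Condition (1.2) holds with $L=\Lambda L_0$. With this choice, (4.1) is $h_3\le1/2$. ∎

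For general smooth operators, Dubin [5] obtains convergence from (1.1) alone, on a smaller ball, when $L_0\eta\le3-2\sqrt2\approx0.1716$. With $\Lambda=(d-1)^2$, the constant in (4.1) is larger than this for every $d\le10$. It cannot be raised above $1/2$, since $L_0t^2/2-t+\eta$ then has no real zero.

**Example 4.3.** On $\ell_1^3$ let $F(s,t,w)=(s+4stw,\ t,\ w)-b$, where $b\ne0$, and let $x_0=0$. Then $L_0=R$ and $L=4R$. So all three cubic suprema in Corollary 4.1 are attained.

**Example 4.4.** On $C[0,1]$ consider the operator of [3, Example 4.4],
$$F(x)(s)=x(s)-s-\int_0^1\mathcal Q(s,t)\big(x(t)^3+\gamma x(t)^2\big)\,dt.$$
Here $\mathcal Q$ is the Green function, $\gamma\ge0$, $x_0(t)=t$, and $F'(x_0)$ is assumed invertible. Put $z=x-x_0$ and $a=6x_0+2\gamma\ge0$. There are signed measures $\nu_s$, independent of $x$, such that
$$\big(\Gamma(F'(x)-F'(x_0))h\big)(s)=\int(az+3z^2)\,h\,d\nu_s .$$
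Taking $z\equiv R$ gives $L_0\ge\sup_s\int(a+3R)\,d|\nu_s|$, while $L\le\sup_s\int(a+6R)\,d|\nu_s|$. Hence $L\le2L_0$ for this operator.

The constants given in [3] have ratio $(2\gamma+12R+6)/(2\gamma+3R+6)$, which exceeds $2$ when $R>1+\gamma/3$. In that range they cannot both be the least constants.

**Remark 4.5.** The paper [3] also introduces constants $L_{-1}$ and $L_{-2}$, measured along the first Newton step. Neither can replace $L_0$ in our inequalities. For $F(s,t)=(s-1,\ t+t^2)$ and $x_0=0$, the derivative is constant along that step. Both constants therefore vanish, although $L>0$.

**Conclusion.** For polynomial operators on real Banach spaces, the center-Lipschitz constant controls the Lipschitz constant up to a factor that depends only on the degree. We have found this factor exactly for cubic operators in Banach spaces and for all other degrees in Hilbert spaces. In Banach spaces we have also found the exact order of its excess over $(d-2)^2$. We have not determined the exact values of $\Lambda_3^H$ or of $\Lambda_d$ for $d\ge4$, nor whether $(\Lambda_d-(d-2)^2)/\log^2d$ has a limit.
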